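# Consensus ALADIN on Non-convex Problems: Global Convergence and Acceleration by Inexact Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the first-order members of the Consensus ALADIN (C-ALADIN) family of Du and Wang [1] on smooth non-convex problems. Their theorem for this case is local and needs exact local solutions. We prove that `FedALADIN`, where each client takes a fixed number $E$ of gradient steps, approaches stationarity from every starting point. If the local curvatures lie in $[-\ell,L]$, the penalty can be of order $L\ln(eE)/E+\sqrt{\ell L}$, and the leading term of the round complexity is proportional to it. Local steps therefore accelerate communication without convexity, data similarity or momentum. Under the Polyak–Łojasiewicz condition we obtain an explicit accelerated linear rate. We also analyze exact local search. It converges to orbits of period at most two above the sharp threshold $\rho>\sqrt{\ell L}$, but a strongly convex problem can have an unstable minimizer however large $\rho$ is.

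## 1 Introduction

Federated learning (FL), power system operation and networked control all lead to optimization problems whose data are spread over many agents. These problems are often non-convex, and a good initial guess is rarely available. In this paper, we develop a global convergence theory of C-ALADIN for this situation.

### 1.1 The Road to a Global Theory

We consider the distributed consensus problem
$$\min_{x_i,z\in\mathbb R^n}\ \frac1N\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad x_i=z,\tag{1}$$
and write $F=\frac1N\sum_i f_i$. Du and Wang [1] adapted ALADIN [2] to (1). Their *Reduced Consensus ALADIN* solves the local problems exactly, and their `FedALADIN` replaces each solve by a few gradient steps. Their non-convex result [1, Theorem 8] asserts local convergence for a sufficiently large penalty $\rho$.

This result has three limitations. ***First***, it needs a starting point near a minimizer. ***Second***, it does not cover `FedALADIN`, and inexact local search is left open in [1, Section 8]. ***Third***, its quantitative part needs accurate Hessian approximations. For inaccurate ones it relies on a large $\rho$, and we show that this does not suffice for the reduced variant.

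We remove all three limitations for `FedALADIN`, without changing its iteration. The key is that an unfinished local solve acts as a damping term, which the exact method lacks.

### 1.2 Federated Learning with Fewer Rounds

Non-convex analyses of primal-dual FL methods [6]–[8] take the penalty at least of order $L$. Their round bounds are then of the same order as for gradient descent. Local gradient steps are known to save rounds for strongly convex clients [9], [10] and for clients with similar Hessians [11]. To our knowledge, an accelerated bound for plain local gradient steps on arbitrarily heterogeneous non-convex clients is new.

Our contributions are the following.

a) We prove global convergence of `FedALADIN` for any number of local steps (Theorem 1). For large $\rho$ we also allow partial participation (Theorem 2).

b) We show that the leading term of the round complexity falls almost linearly in $E$, until it reaches the accelerated order $\sqrt{\ell L}/\varepsilon^2$ (Corollary 1).

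c) We prove linear convergence with an explicit rate (Theorem 3). In contrast, [1, Theorem 7] assumes strong convexity and postulates the inequality that defines its rate.

d) We describe the global behavior of Reduced Consensus ALADIN and characterize its stable solutions, apart from a degenerate case (Theorems 4 and 5).

### 1.3 Organization

Section 2 recalls the algorithms, and Section 3 selects their parameters. Section 4 states the convergence theory, which Section 5 tests on explicit examples. Section 6 reviews the literature and Section 7 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

In this section, we fix the problem class and the two iterations.

### 2.1 Smooth Non-convex Objectives

The following assumption is in force throughout.

**Assumption 1.** There are $L>0$ and $\ell\in[0,L]$ such that each $f_i$ is differentiable and both $f_i+\frac\ell2|\cdot|^2$ and $\frac L2|\cdot|^2-f_i$ are convex. Moreover, $F^*=\inf F>-\infty$.

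The gradients are then $L$-Lipschitz. Conversely, every function with an $L$-Lipschitz gradient satisfies the curvature bounds with $\ell=L$.

Here $|\cdot|$ is the Euclidean norm. We write $\operatorname{avg}$ for the mean over the agents and $\bar x=\operatorname{avg}x_i$. For stacked vectors we use $\langle u,v\rangle=\operatorname{avg}u_i^\top v_i$ and its norm $\|\cdot\|$.

**Lemma 1.** Let $\varphi$ satisfy these curvature bounds on a Euclidean space. For two points $x,x^+$ put
$$a=x^+-x,\qquad u=\nabla\varphi(x^+)-\nabla\varphi(x),$$
$$D=\varphi(x^+)-\varphi(x)-\nabla\varphi(x)^\top a,\qquad D'=u^\top a-D.$$
Then
$$\min\{D,D'\}\ge\frac{|u|^2}{2L}-\ell|a|^2,\tag{2}$$
$$(L+\ell)|D-D'|\le(L-\ell)u^\top a-|u|^2+\ell L|a|^2.\tag{3}$$

*Proof.* Put $p=u+\ell a$. The function $\varphi+\frac\ell2|\cdot|^2$ is convex and $(L+\ell)$-smooth. By [13, Theorem 2.1.5],
$$\min\{D,D'\}\ge Q:=\frac{|p|^2}{2(L+\ell)}-\frac\ell2|a|^2,\qquad p^\top a\ge\frac{|p|^2}{L+\ell}.$$
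Hence
$$|u|^2=|p|^2-2\ell p^\top a+\ell^2|a|^2\le L\Big(\frac{|p|^2}{L+\ell}+\ell|a|^2\Big),$$
which gives (2). Expanding $|D-D'|\le D+D'-2Q$ gives (3). ∎

### 2.2 First-Order C-ALADIN in A Nutshell

Both algorithms are determined by the local models $x=(x_1,\dots,x_N)$. Client $i$ uploads $w_i$, the server broadcasts $z$, and the client decodes $\lambda_i$:
$$g_i=\nabla f_i(x_i),\quad w_i=x_i-\frac{g_i}\rho,\quad z=\operatorname{avg}w_i,\quad\lambda_i=\rho(x_i-z)-g_i.\tag{4}$$
We always take $\rho>\ell$, so that the local objective
$$h_i(y)=f_i(y)+\lambda_i^\top y+\frac\rho2|y-z|^2$$
is strongly convex. The algorithms differ in how they treat it.

- *Reduced Consensus ALADIN* sets $x_i^+=\arg\min h_i$.
- `FedALADIN` [1, Algorithm 4] obtains $x_i^+$ by $E_i$ gradient steps on $h_i$ with learning rate $\eta_i$, starting from the stored model $x_i$.

Relations (4) hold after the first round, whatever the initialization. We call the local models at that time $x^0$, and allow them to be arbitrary.

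Progress is measured by the residual $r_i=x_i-z$. From (4),
$$\bar g=\rho\bar r,\qquad|\lambda_i+\nabla f_i(z)|\le(L+\rho)|r_i|,\qquad|\nabla F(z)|\le(L+\rho)\|r\|.\tag{5}$$

## 3 Inexact Search as Damping

In Subsection 3.1 we quantify the effect of an unfinished local solve. In Subsection 3.2 we turn it into a parameter rule.

### 3.1 The Local Accuracy

Define
$$q_i=\big(1-\eta_i(\rho-\ell)\big)^{E_i}.$$

**Lemma 2.** If $0<\eta_i\le1/(L+\rho)$, then
$$|\nabla h_i(x_i^+)|\le q_i|\nabla h_i(x_i)|,\qquad h_i(x_i)-h_i(x_i^+)\ge\frac{\rho-\ell}{2(1-q_i)}|x_i^+-x_i|^2.$$

*Proof.* Drop the index $i$, put $\sigma=\rho-\ell$, and let $y_0,\dots,y_E$ be the local iterates. The gradient step is a contraction with factor $1-\eta\sigma$. Applying this to consecutive iterates gives the first claim.

The descent lemma gives $\eta|\nabla h(y_j)|^2\le2(h(y_j)-h(y_{j+1}))$. Together with $\sigma$-strong convexity, it yields
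$$|y_{j+1}-y_0|^2\le(1-\eta\sigma)|y_j-y_0|^2+2\eta\big(h(y_0)-h(y_{j+1})\big).$$
Use $h(y_{j+1})\ge h(y_E)$ and sum the geometric series. ∎

An exact solve only guarantees the constant $(\rho-\ell)/2$ in the second inequality. Our descent estimate needs a constant larger than $\rho/2$, and the factor $1/(1-q_i)$ supplies it.

### 3.2 Choice of the Parameters

Our main condition is
$$0<\eta_i\le\frac1{L+\rho},\qquad\frac{14\ell}\rho\le q_i\le\bar q:=\frac\rho{12L+3\rho}.\tag{6}$$
It implies $\rho^2\ge168\,\ell L$. It can be met with any number of local steps.

**Lemma 3.** Let $E\ge1$ and
$$\rho\ge\rho_E:=\max\Big\{46\sqrt{\ell L},\ \frac{8L(1+\ln E)}E\Big\}.$$
Then $E_i=E$ and $\eta_i=(1-\bar q^{1/E})/(\rho-\ell)$ satisfy (6) with $q_i=\bar q$.

*Proof.* We have $\rho(\rho-42\ell)\ge184\,\ell L$, which gives $14\ell/\rho\le\bar q$. The bound on $\eta_i$ is equivalent to
$$\Big(1+\frac{\rho-\ell}{L+\ell}\Big)^E\ge3+\frac{12L}\rho.$$
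Put $t=(1+\ln E)/E\in(0,1]$. Then $\frac{\rho-\ell}{L+\ell}\ge\frac{45\rho}{92L}\ge3.9t$, and $1+3.9t\ge4.9^t$. So the left side is at least $4.9^{1+\ln E}\ge4.9E$. The right side is at most $3+1.5E$. ∎

## 4 Convergence Analysis

The analysis has three parts:

- global convergence and round complexity of `FedALADIN` (Subsection 4.1);
- linear rates of `FedALADIN` (Subsection 4.2);
- global and local behavior of Reduced Consensus ALADIN (Subsection 4.3).

### 4.1 Global Convergence of the Non-convex Case

We use the Lyapunov function
$$\mathscr L(x)=\Lambda(x)+3L\|r\|^2,\qquad\Lambda(x)=\operatorname{avg}\big[f_i(x_i)-g_i^\top r_i\big]+\frac\rho2\|r\|^2.$$
Here $\Lambda$ is the forward-backward envelope of (1), which underlies the analysis in [14]. The curvature bounds give
$$F(z)+\frac{5L+\rho}2\|r\|^2\le\mathscr L(x)\le F(z)+\frac{7L+\rho}2\|r\|^2.\tag{7}$$

**Theorem 1.** Let (6) hold and put $\nu=\frac14(6L+\rho)\min_iq_i$. From every $x^0$, `FedALADIN` satisfies
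$$\mathscr L(x^{k+1})\le\mathscr L(x^k)-\nu\|r^k\|^2,\qquad\sum_{k\ge0}\|r^k\|^2\le\frac{\mathscr L(x^0)-F^*}\nu.\tag{8}$$
In particular, $x_i^k-z^k$, $\nabla F(z^k)$ and $\lambda_i^k+\nabla f_i(z^k)$ are square summable, and every accumulation point of $(z^k)$ is stationary. With the parameters of Lemma 3, $\nu\ge\rho/12$.

*Proof.* See Appendix A.

When $\rho\ll L$, the last bound in (5) is too weak to show acceleration. The next lemma finds a nearby point whose gradient has size $\rho\|r\|$.

**Lemma 4.** Let $\rho^2\ge128\,\ell L$ and $T=\lceil L^2/\rho^2\rceil$. Given $x$, run gradient descent on $F$ with step $1/L$ from $y_0=z$. Let $\hat y$ have the smallest gradient among $y_0,\dots,y_{T-1}$. Then
$$|\nabla F(\hat y)|\le4\rho\|r\|,\qquad|\hat y-z|\le\frac{8L}\rho\|r\|,\qquad F(z)-F(\hat y)\le10L\|r\|^2.$$

*Proof.* See Appendix B.

**Corollary 1.** Fix $E\ge1$ and a point with objective gap $\Delta$. Use Lemma 3 with $\rho=\rho_E$, and let $T=\lceil L^2/\rho^2\rceil$. Then $K$ rounds of `FedALADIN`, preceded and followed by $T$ rounds of gradient descent, produce a point with $|\nabla F|^2\le1344\,\rho_E\Delta/K$. Hence $|\nabla F|\le\varepsilon$ is reached in
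$$O\left(\Big(\frac{L\ln(eE)}E+\sqrt{\ell L}\Big)\frac\Delta{\varepsilon^2}+\min\Big\{E^2,\frac L\ell\Big\}\right)$$
communication rounds.

*Proof.* The first phase finds $y$ with $F(y)-F^*\le\Delta$ and $|\nabla F(y)|^2\le2L\Delta/T$. Start from $x_i^0=y$. Then $r_i^0=\nabla F(y)/\rho$, so
$$\mathscr L(x^0)-F^*\le\Delta+3L|\nabla F(y)|^2/\rho^2\le7\Delta.$$
By (8), some $k<K$ has $\|r^k\|^2\le84\Delta/(\rho K)$. The server can identify it if the clients also report the scalars $|r_i^k|$. Apply Lemma 4 to $x^k$. ∎

**Remark 1.** The additive term is independent of $\varepsilon$, and no constant depends on $N$ or on the heterogeneity of the clients. The leading term improves on the bound $L\Delta/\varepsilon^2$ of gradient descent by the order $\min\{E/\ln(eE),\sqrt{L/\ell}\}$.

For a large penalty, the upper bound on $q_i$ can be dropped and clients may stay idle. An idle client keeps $x_i$, and the server reuses its last $w_i$.

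**Theorem 2.** Let $\rho\ge8L$, $0<\eta_i\le1/(L+\rho)$ and $q_i\ge14\ell/\rho$. Suppose that in each round, conditionally on the past, each client is active with probability at least $p>0$. Then
$$\sum_{k\ge0}\mathbb E|\nabla F(z^k)|^2\le\frac{6\rho\,(\Lambda(x^0)-F^*)}{p\,\min_iq_i(1-q_i)}.$$

*Proof.* See Appendix C.

For any $\rho>14L$ and any $E_i$, this covers all sufficiently small learning rates.

### 4.2 Linear Convergence Rate Analysis

The following result needs no gradient descent phases.

**Theorem 3.** Let (6) hold.

a) Suppose that $|\nabla F|^2\ge2\mu(F-F^*)$ on $\mathbb R^n$, with $0<\mu\le L$. From every $x^0$, `FedALADIN` satisfies
$$F(z^k)-F^*\le(1-\delta)^k\big(\mathscr L(x^0)-F^*\big),\qquad\delta=\frac\nu{14L+9\rho^2/\mu}.$$
Moreover, all $x_i^k$ and $z^k$ converge R-linearly to one global minimizer.

b) Let $z^*$ be stationary, with $F$ of class $C^2$ near $z^*$ and $\nabla^2F(z^*)\succ0$. Suppose that $z^*$ is an accumulation point of $(z^k)$, or that all $x_i^0$ are close enough to $z^*$. Then $(x_i^k,z^k,\lambda_i^k)$ converges R-linearly to $(z^*,z^*,-\nabla f_i(z^*))$.

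*Proof.* See Appendix D.

In part a), take $\rho=\max\{46\sqrt{\ell L},\sqrt{\mu L}\}$ and the least $E$ allowed by Lemma 3. Then $E=O(\sqrt{L/\mu}\,\ln(eL/\mu))$ and
$$\frac1\delta\le\frac{168L}\rho+\frac{108\rho}\mu=O\Big(\sqrt{\frac L\mu}+\frac{\sqrt{\ell L}}\mu\Big).$$
For $\ell=O(\mu)$ this is the accelerated rate $\sqrt{L/\mu}$, although neither $F$ nor any $f_i$ need be convex.

### 4.3 Convergence Analysis of Exact Search

Let $f(x)=\operatorname{avg}f_i(x_i)$, and let $R$ be the reflection $(Rx)_i=2\bar x-x_i$. With gradients taken for $\langle\cdot,\cdot\rangle$, Reduced Consensus ALADIN reads
$$x^++\tfrac1\rho\nabla f(x^+)=R\big(x-\tfrac1\rho\nabla f(x)\big).\tag{9}$$
This is Peaceman–Rachford splitting [16], known in FL as FedSplit [17]. Its behavior is governed by the symmetrized objective
$$\Phi(x)=\tfrac12\big(f(x)+f(Rx)\big).$$

If $\nabla\Phi(x)=0$, then (9) maps $x$ to $Rx$ and back. Such an $x$ is a fixed point exactly when all $x_i$ agree, and their common value is then stationary for $F$. Every other critical point lies on a cycle of period two.

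**Theorem 4.** Let $\rho>\sqrt{\ell L}$, and let $\Phi$ be bounded below, which holds if every $f_i$ is. From every $x^0$, Reduced Consensus ALADIN satisfies
$$\sum_{k\ge0}\Big(\|\nabla\Phi(x^k)\|^2+\|x^{k+1}-Rx^k\|^2\Big)<\infty.$$
If $(x^k)$ is bounded and the critical points of $\Phi$ are isolated, then $x^{2k}\to x^\infty$ and $x^{2k+1}\to Rx^\infty$ for a critical point $x^\infty$.

*Proof.* See Appendix E.

For $N=2$ we have $\Phi(x)=\frac12(F(x_1)+F(x_2))$. In that case Assumption 1 and $\rho>\sqrt{\ell L}$ already give $\nabla F(x_i^k)\to0$ for both agents. For general $N$, the Hessian of $\Phi$ decides which solutions attract.

**Theorem 5.** Let $z^*$ be stationary, let the $f_i$ be $C^2$ near $z^*$, and put $H_i=\nabla^2f_i(z^*)$. Consider the quadratic form
$$\mathcal Q(v,d)=\sum_{i=1}^N\big(v^\top H_iv+d_i^\top H_id_i\big)\qquad\text{on}\quad\sum_{i=1}^Nd_i=0.$$

a) If $\mathcal Q$ is positive definite and $\rho>\sqrt{\ell L}$, Reduced Consensus ALADIN converges locally R-linearly to $(z^*,\dots,z^*)$.

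b) If $\mathcal Q$ takes a negative value, this fixed point is unstable for every $\rho>\ell$. The Jacobian of the iteration has a real eigenvalue of modulus greater than one.

*Proof.* See Appendix F.

Stability thus requires $H_i+H_j\succeq0$ for every pair $i\ne j$. By Theorem 3 b), `FedALADIN` has no such restriction.

## 5 Case Studies

We give three scalar examples that can be checked by hand.

### 5.1 Too Accurate Local Search Diverges

Let $\ell>0$, $f_1=f_2=-\frac\ell2y^2$ and $f_3=f_4=f_5=\frac L2y^2$. Then $F$ is strongly convex. If $q_1=q_2=q$, with $q=0$ standing for exact search, then
$$x_1^+-x_2^+=\Big(1-\frac{2\rho(1-q)}{\rho-\ell}\Big)(x_1-x_2).$$
The factor is below $-1$ exactly when $q<\ell/\rho$. The lower bound on $q_i$ in (6) is therefore necessary up to the constant $14$.

For $q=0$, the iteration diverges for every $\rho>\ell$ whenever $x_1^0\ne x_2^0$. So [1, Theorem 8] needs an additional hypothesis for the reduced variant, and Theorem 5 identifies it.

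### 5.2 The Threshold for Exact Search Is Sharp

Let $N=2$, $0<\ell<L$, $f_1=\frac L2y^2$ and $f_2=-\frac\ell2y^2$. Then $\Phi$ is strongly convex, and (9) gives
$$x^{k+2}=-\frac{(L-\rho)(\rho+\ell)}{(L+\rho)(\rho-\ell)}\,x^k.$$
The numerator exceeds the denominator by $2(\ell L-\rho^2)$. Hence Theorems 4 and 5 a) fail for every $\rho\in(\ell,\sqrt{\ell L}]$.

### 5.3 A Stable Solution with a Concave Agent

Let $N=3$ and $(H_1,H_2,H_3)=(-1,3,3)$. Then
$$\mathcal Q=5v^2-(d_2+d_3)^2+3d_2^2+3d_3^2$$
is positive definite. Theorem 5 a) applies, whereas [3, Theorem 1] requires every $H_i\succ0$.

## 6 Related Work

We sort earlier work into exact and inexact search.

On the exact side, the recent treatment [3] of C-ALADIN remains local for non-convex problems, and [5] concerns convex ones. The globalization in [4] changes the algorithm by adding an outer proximal level. The non-convex Peaceman–Rachford theorems in [14], [18] require a strongly convex smooth term, and [22] treats splitting under semimonotonicity. The non-convex behavior of FedSplit is noted as unknown in [19].

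Our proof of Theorem 4 reduces (9) to an alternation between two smooth functions. This is the alternating linearization scheme studied for convex problems in [20]. The conclusion resembles the period-two theorem for symmetric threshold networks [21].

On the inexact side, FedPD [6], FedDR [7] and FedADMM [8] handle non-convex objectives with penalties at least of order $L$. The closest acceleration results are ProxSkip [9] and 5GCS [10], both for strongly convex clients. The order $\sqrt{\ell L}/\varepsilon^2$ is known, up to logarithms, for nested methods with momentum [12]. Corollary 1 reaches that order by local steps and does not improve on it.

Our Lyapunov function combines the envelope used in [14] with a residual term, a device that also appears in [15].

**Table 1.** Non-convex guarantees for first-order C-ALADIN.

| | Earlier work [1], [3] | This paper |
|---|---|---|
| Exact search | Local convergence | Global limit behavior, sharp threshold, stability criterion |
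| Inexact search | Left open in [1] | Global convergence, accelerated sublinear and linear rates |

## 7 Conclusion & Outlook

We replaced the local non-convex theory of first-order C-ALADIN by a global one. Exact search is governed by a symmetrized objective and can miss the solutions of (1). A suitably limited local search removes this defect and still allows an accelerated rate.

Our results do not cover Consensus BFGS ALADIN or stochastic gradients. It is also open whether the upper bound on $q_i$ in (6), which causes the factor $\ln(eE)$, is necessary.

## Appendix A: Proof of Theorem 1

Fix one round. For each client, with the index $i$ dropped, put
$$a=x^+-x,\qquad b=\frac{g^+-g}\rho,\qquad e=r+\frac{a+b}2,$$
$$Y=|r+a|^2-|r|^2,\qquad\kappa=\frac q{1-q}.$$
Let $D,D'$ be as in Lemma 1 for $f_i$, so that $D+D'=\rho a^\top b$.

**Part 1: the local step.** By (4), $\nabla h(x)=2\rho r$ and $\nabla h(x^+)=2\rho e$. Lemma 2 gives
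$$|e|\le q|r|,\qquad|a+b|=2|r-e|\ge2(1-q)|r|.\tag{10}$$
Also,
$$h(x^+)-h(x)=D+2\rho r^\top a+\tfrac\rho2|a|^2=D+\rho Y-\tfrac\rho2|a|^2.$$
Since $1/(1-q)=1+\kappa$, the second inequality of Lemma 2 becomes
$$D+\rho Y\le-\tfrac12\big((\rho-\ell)\kappa-\ell\big)|a|^2.\tag{11}$$

For $\beta\ge\frac12$, write
$$\tfrac12(D-D')+\beta\rho Y=\beta(D+\rho Y)-(\beta-\tfrac12)D-\tfrac12D'.$$
Then (11) and (2) yield
$$\tfrac12(D-D')+\beta\rho Y\le-\frac\beta2\big((\rho-\ell)\kappa-3\ell\big)|a|^2-\frac{\beta\rho^2}{2L}|b|^2.\tag{12}$$

**Part 2: the aggregation.** Let
$$M(x,\zeta)=\operatorname{avg}\big[f_i(x_i)+g_i^\top(\zeta-x_i)+\tfrac\rho2|\zeta-x_i|^2\big].$$
This quadratic in $\zeta$ is minimized at $z$, with value $\Lambda(x)$. Put $\Delta z=z^+-z=\operatorname{avg}(a-b)$. Then
$$\Lambda(x^+)=M(x^+,z)-\tfrac\rho2|\Delta z|^2,$$
$$M(x^+,z)-M(x,z)=\operatorname{avg}\big[D-\rho b^\top(r+a)+\tfrac\rho2Y\big].$$
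Substituting $r+a=e+\frac12(a-b)$, we obtain
$$\Lambda(x^+)-\Lambda(x)=\operatorname{avg}\Big[\frac{D-D'}2+\frac\rho2Y+\frac\rho2|b|^2-\rho b^\top e\Big]-\frac\rho2|\Delta z|^2.\tag{13}$$
The same substitution, applied to $r^+=r+a-\Delta z$, gives
$$\|r^+\|^2-\|r\|^2=\operatorname{avg}Y-2\Delta z^\top\bar e.\tag{14}$$

**Part 3: the combination.** Take $\beta=\frac12+\frac{3L}\rho$. We have
$$-\tfrac\rho2|\Delta z|^2-6L\Delta z^\top\bar e\le\frac{18L^2}\rho\operatorname{avg}|e|^2,\qquad-\rho b^\top e\le\tfrac\rho2(|b|^2+|e|^2),$$
and $\frac{18L^2}\rho+\frac\rho2\le2\beta^2\rho$. Add $3L$ times (14) to (13), then use (12) and $\beta\rho\ge3L$. This gives $\mathscr L(x^+)-\mathscr L(x)\le\operatorname{avg}S$, where
$$S=-\frac\beta2\big((\rho-\ell)\kappa-3\ell\big)|a|^2-\frac\rho2|b|^2+2\beta^2\rho|e|^2.$$

**Part 4: the constants.** Condition (6) gives
$$q\le\tfrac13,\qquad\frac{14\ell}\rho\le\kappa\le\tfrac12,\qquad\alpha:=\beta\kappa\le\tfrac14.$$
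Hence $(\rho-\ell)\kappa-3\ell\ge\rho\kappa-\frac72\ell\ge\frac34\rho\kappa$. By Cauchy–Schwarz,
$$\tfrac34\alpha|a|^2+|b|^2\ge\frac{|a+b|^2}{1+4/(3\alpha)}\ge\frac{12\alpha}{19}|a+b|^2.$$
Using (10) and $q=\kappa(1-q)$, we conclude that
$$S\le-\rho(1-q)^2\Big(\frac{24}{19}\alpha-2\alpha^2\Big)|r|^2\le-\tfrac34\beta\rho\,q(1-q)|r|^2\le-\frac{6L+\rho}4\,q|r|^2.$$

This proves the descent inequality. Summation and (7) give the second part of (8), and (5) gives the remaining convergence claims. For $q_i=\bar q$ we have $\nu=\frac{\rho(6L+\rho)}{4(12L+3\rho)}\ge\frac\rho{12}$. ∎

## Appendix B: Proof of Lemma 4

If $\rho\ge L$, then $\hat y=z$ and the claim follows from (5). Assume $\rho<L$, so that $L^2/\rho^2\le T\le2L^2/\rho^2$.

Apply the lower curvature bound between $x_i$ and an arbitrary $y$, and the upper bound between $x_i$ and $z$. With $|\bar g|\le\rho\|r\|$ and $|y-x_i|^2\le2|y-z|^2+2|r_i|^2$, this gives
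$$F(z)-F(y)\le\tfrac32L\|r\|^2+\rho\|r\|\,|y-z|+\ell|y-z|^2.\tag{15}$$

Let $G^2=\frac1T\sum_{j<T}|\nabla F(y_j)|^2$. Then $F(z)-F(y_T)\ge TG^2/(2L)$, and $|y_j-z|\le TG/L$ for $j\le T$. Put $y=y_T$ in (15) and multiply by $2L/T$. Since $2\ell T/L\le\frac14$,
$$G^2\le3\rho^2\|r\|^2+2\rho\|r\|G+\tfrac14G^2.$$
Thus $|\nabla F(\hat y)|\le G\le4\rho\|r\|$, and $|\hat y-z|\le8L\|r\|/\rho$. Finally, (15) at $\hat y$ gives
$$F(z)-F(\hat y)\le\big(\tfrac32+8+\tfrac12\big)L\|r\|^2.\qquad∎$$

## Appendix C: Proof of Theorem 2

Identity (13) holds for any update. An idle client has $a=b=0$ and contributes zero to its bracket.

For an active client, use (12) with $\beta=\frac12$. Since $\rho^2/(4L)\ge\rho/2$, its bracket is at most
$$-\tfrac14\big((\rho-\ell)\kappa-3\ell\big)|a|^2+\rho|b||e|.$$
The hypotheses give $(\rho-\ell)\kappa-3\ell\ge\frac{37}{56}\rho\kappa$ and $|b|\le|a|/8$. By (10),
$$|e|\le\frac\kappa2|a+b|\le\frac9{16}\kappa|a|,\qquad|a|\ge\frac{16}9(1-q)|r|.$$
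So the bracket is at most
$$-\Big(\frac{37}{224}-\frac9{128}\Big)\rho\kappa|a|^2\le-\frac\rho4q(1-q)|r|^2.$$

Take conditional expectations and sum over $k$. Since $\rho\ge L$, we have $\Lambda(x)\ge F(z)\ge F^*$, and therefore
$$\sum_k\mathbb E\|r^k\|^2\le\frac{4(\Lambda(x^0)-F^*)}{\rho\,p\min_iq_i(1-q_i)}.$$
The claim follows from $|\nabla F(z)|\le\frac98\rho\|r\|$. ∎

## Appendix D: Proof of Theorem 3

Summing the lengths of the local steps gives
$$\|x^{k+1}-x^k\|\le\frac{2\rho}{\rho-\ell}\|r^k\|.\tag{16}$$
Also, $z$ and $\lambda$ are Lipschitz functions of $x$.

a) By (7), Lemma 4 and the hypothesis at $\hat y$,
$$\mathscr L(x)-F^*\le\Big(\frac{7L+\rho}2+10L+\frac{8\rho^2}\mu\Big)\|r\|^2\le\Big(14L+\frac{9\rho^2}\mu\Big)\|r\|^2.$$
The last step uses $2\rho\le L+\rho^2/L$ and $\mu\le L$. With (8), we get
$$\mathscr L(x^{k+1})-F^*\le(1-\delta)\big(\mathscr L(x^k)-F^*\big),$$
and (7) gives the stated bound. By (8), $\|r^k\|$ decays geometrically. By (16), $x^k$ then converges R-linearly. Its limit has $r=0$ and $F(z)=F^*$.

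b) Choose a closed ball $B$ around $z^*$ on which $F$ is $\mu$-strongly convex for some $\mu\in(0,L]$. On $B$ we have $|\nabla F|^2\ge2\mu(F-F(z^*))$, and $F>F(z^*)$ except at $z^*$.

Suppose first that $z^*$ is an accumulation point. All accumulation points are stationary, so $z^*$ is isolated among them. Since $z^{k+1}-z^k\to0$ by (16), the whole sequence converges to $z^*$. For large $k$, both $z^k$ and the point $\hat y$ of Lemma 4 lie in $B$. The argument of a) then applies with $F(z^*)$ in place of $F^*$.

For the other case, (7) shows that $x^*=(z^*,\dots,z^*)$ is a strict local minimizer of the continuous function $\mathscr L$. It is a fixed point of a continuous update along which $\mathscr L$ does not increase, so it is Lyapunov stable. For $x^0$ near $x^*$, the sequence $(z^k)$ therefore stays in $B$. It has an accumulation point there, which must be $z^*$. ∎

## Appendix E: Proof of Theorem 4

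Put
$$y^k=R^kx^k,\qquad\varphi_k=f\circ R^k,\qquad p^k=\nabla\varphi_k(y^k),\qquad s^k=y^{k+1}-y^k.$$
The map $R$ is a self-adjoint isometry. So each $\varphi_k$ satisfies the curvature bounds, $\varphi_{k+1}=\varphi_{k-1}$, and $\varphi_k+\varphi_{k+1}=2\Phi$. Iteration (9) becomes
$$\rho s^k=-(p^k+p^{k+1}).\tag{17}$$

Since $\rho>\sqrt{\ell L}\ge2\ell L/(L+\ell)$, we can choose $\tau$ with
$$\tau>\max\Big\{\frac1{4\rho},\frac1{2(L+\ell)}\Big\},\qquad4\tau\ell L<\rho.$$
Define
$$U_k=\varphi_k(y^k)+\varphi_{k+1}(y^{k+1})+\tfrac12\langle p^k-p^{k+1},s^k\rangle,$$
$$W_k=U_k+\tau\rho(L-\ell)\|s^k\|^2.$$

**Part 1: descent.** Apply Lemma 1 to $\varphi_{k+1}$ at the points $y^{k-1}$ and $y^{k+1}$. By (17), here $a=s^k+s^{k-1}$ and $u=-\rho(s^k-s^{k-1})$. We have
$$\varphi_{k+1}(y^{k+1})-\varphi_{k-1}(y^{k-1})=\tfrac12\langle p^{k+1}+p^{k-1},a\rangle+\tfrac12(D-D').$$
Using (17) again,
$$U_k-U_{k-1}=-\rho\langle s^k,s^{k-1}\rangle+\tfrac12(D-D')=-\frac\rho4\|a\|^2+\frac{\|u\|^2}{4\rho}+\tfrac12(D-D').$$
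The right side of (3) is nonnegative, so $\frac12(D-D')$ is at most $\tau$ times it. Since $\langle u,a\rangle=-\rho(\|s^k\|^2-\|s^{k-1}\|^2)$, we obtain
$$W_k-W_{k-1}\le-\Big(\frac\rho4-\tau\ell L\Big)\|a\|^2-\Big(\tau-\frac1{4\rho}\Big)\|u\|^2\le-c\|s^k\|^2$$
for a constant $c>0$. The last step uses $2s^k=a-u/\rho$.

**Part 2: lower bound.** Let $y=\frac12(y^k+y^{k+1})+\frac\rho{2L}s^k$. Add the upper curvature bounds of $\varphi_k$ at $y^k$ and of $\varphi_{k+1}$ at $y^{k+1}$, both evaluated at $y$. This gives
$$2\Phi(y)\le U_k+\frac14\Big(L-\frac{\rho^2}L\Big)\|s^k\|^2\le U_k+\frac{L-\ell}4\|s^k\|^2\le W_k.$$

**Part 3: conclusion.** Parts 1 and 2 show that $\sum_k\|s^k\|^2<\infty$. We have $\|x^{k+1}-Rx^k\|=\|s^k\|$. By (17) and $\Phi\circ R=\Phi$,
$$\|\nabla\Phi(x^k)\|=\|\nabla\Phi(y^k)\|\le\tfrac12(\rho+L)\|s^k\|.$$
This proves summability.

If $(y^k)$ is bounded, its set of accumulation points is connected, because $s^k\to0$. This set consists of critical points of $\Phi$, so it is a single point when those are isolated. ∎

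## Appendix F: Proof of Theorem 5

Let $H=\operatorname{diag}(H_1,\dots,H_N)$. By (9), the iteration is $C^1$ near the fixed point, with Jacobian
$$J=(\rho I+H)^{-1}R(\rho I-H).$$

a) The map $x\mapsto Jx$ is iteration (9) for the objectives $\frac12y^\top H_iy$. These satisfy Assumption 1, and their symmetrized objective is the positive definite form $\mathcal Q(\bar x,x-\bar x)/(2N)$. Theorem 4 gives $J^kx\to0$ for every $x$. Hence the spectral radius of $J$ is less than one, and local R-linear convergence follows.

b) Let $P=\frac12(I+R)$ be the projection onto consensus, and define the symmetric matrices
$$K(t)=H+\rho tP+\frac\rho t(I-P),\qquad t>0.$$
We have $K(1)=H+\rho I\succ0$. By hypothesis, $H$ has a negative direction in the range of $P$ or in the range of $I-P$. In the first case $K(t)$ has a negative eigenvalue for small $t$, and in the second case for large $t$.

By continuity, $K(t)x=0$ for some $x\ne0$ and some positive $t\ne1$. For this $x$,
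$$R(\rho I-H)x=\rho(1+t)\Big(Px-\frac1t(I-P)x\Big),$$
$$(\rho I+H)x=\rho(1-t)\Big(Px-\frac1t(I-P)x\Big).$$
Therefore $Jx=\frac{1+t}{1-t}x$. This eigenvalue is real and has modulus greater than one, so the fixed point is unstable. ∎
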